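\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Erf}{\mathbb{E}_{\mathrm{rf}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\br}{\mathfrak{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Pdim}{Pdim}
\DeclareMathOperator{\Var}{Var}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Random Feature Policies for Drift Control with Lipschitz Costs:\\ the Sharp Width Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
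The error bound of He, Filipovic and Gonon for random feature neural network (RFNN) policies requires a regular benchmark policy, whose constants may grow exponentially with the dimension. We remove this requirement for drift control of a $d$-dimensional diffusion driven by a standard Brownian motion. The uncontrolled drift is linear up to a bounded term, and all bounds on the data are Euclidean and independent of $d$. For arbitrary Lipschitz data and a strongly convex action cost, width $d^{O(1/\eps)}$ gives an expected objective gap $\eps$, up to a factor that depends on $\eps$ but not on $d$. The features do not depend on the problem, the action is the best response to a radially clipped readout, and the output weights are computable in time polynomial in $d$ for fixed $\eps$. For controlled Brownian motion with action cost $|a|^2/2$, horizon $T$ and $L$-Lipschitz terminal costs, we determine the exponent: the worst-case width is $d^{(1+o(1))L^2T/(2\eps)}$ as first $d\to\infty$ and then $\eps\to0$. Every policy class needs pseudo-dimension with the same exponent, so fully trained deep networks do not improve on it. For bounded measurable data and bounded actions, the worst-case exponent is of order $\eps^{-2}$. The main tool is a polynomial approximation inequality that holds, with the Gaussian constant to leading order, under the state law of every bounded control at once.
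\end{abstract}

\section{Introduction}

Neural feedback policies are used for stochastic control problems whose state dimension rules out a grid. The simplest such policy is a random feature neural network (RFNN), in which the hidden layer is sampled without looking at the problem. Two questions decide whether this simplicity is affordable. How wide must the network be to control a $d$-dimensional system nearly optimally? How much smaller could a fully trained network be?

He, Filipovic and Gonon \cite{HFG} prove that an RFNN of width $N$ comes within $O(N^{-1/2})$ of the objective of a benchmark policy that satisfies a Fourier condition. Their constant is polynomial in $d$ if the Fourier constants of the benchmark are. This is a hypothesis on the solution of the control problem. It leaves open what can be guaranteed from the data.

We answer both questions, in the worst case, for drift control under additive noise. The model problem is the semilinear benchmark of \cite{HFG}, with a general terminal cost:
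\begin{equation}
\label{eq:model}
dX_t=\alpha_t\,dt+dW_t,\quad X_0=0,\qquad
J(\alpha)=\E\Bigl[\frac12\int_0^T|\alpha_t|^2dt+g(X_T)\Bigr].
\end{equation}
We assume only that $g$ is $L$-Lipschitz on $\R^d$. Let $N^\star(d,\eps)$ be the smallest width at which an RFNN policy has expected gap at most $\eps$ for every such $g$. We prove
\begin{equation}
\label{eq:intro}
\frac{\log N^\star(d,\eps)}{\log d}=(1+o(1))\,\frac{L^2T}{2\eps}
\qquad\text{as } d\to\infty\text{ and then }\eps\to0 .
\end{equation}
Thus a polynomial width suffices at each fixed accuracy, with no structure in the cost. The same formula holds for the smallest pseudo-dimension of any policy class that achieves this accuracy. Training the hidden layer, adding layers or using the state history therefore leaves the leading exponent unchanged. It also follows that no bound of the form $\mathrm{poly}(d)N^{-1/2}$ holds uniformly over Lipschitz costs.

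The upper bound covers more than \eqref{eq:model}. It allows a Lipschitz drift that is linear up to a bounded term, Lipschitz running costs, convex action constraints and any strongly convex action cost. The output weights can be computed by Monte Carlo and linear algebra, so no exact minimizer of a nonconvex objective is assumed. For bounded measurable data and bounded actions we obtain an exponent of order $\eps^{-2}$, and this order is also optimal. The noise is essential: if none follows the decision, a one-step problem with a Gaussian state and a Lipschitz cost already needs exponential size. Controlled volatility is not covered.

The main difficulty is that the error of a policy is measured under the state law which that policy generates. Hermite expansions give good approximations under the uncontrolled Gaussian law. Passing to a controlled law by H\"older's inequality loses a power of the degree and a factor exponential in the control energy. We instead filter the Hermite expansion by an operator that is local in space, because it is built from the wave equation. We then show that every controlled state law is close to a density that is almost constant at this local scale. The result is one clipped polynomial of degree $k$ whose mean squared error is about $t/k$ times the mean squared gradient of the target, under every bounded control in \eqref{eq:model}. The target is the gradient of the value function. It is nearly a martingale along the trajectory, so its squared gradient has time integral at most $L^2+o(1)$. This produces the constant in \eqref{eq:intro}.

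\section{Related Work}

\paragraph{Direct policy optimization}
Training a neural policy on the simulated trajectory cost was proposed in \cite{HanE}. Error bounds for backward schemes are given in \cite{Hure}, and for globally trained feedbacks with degenerate diffusions in \cite{Bokanowski}. The closest work is \cite{HFG}, which transfers the approximation theorem of \cite{Gonon} to the control objective and adds a statistical error bound. It treats more general dynamics and losses than we do. By contrast, our hypotheses concern only the data, and our upper bound has a matching lower bound.

\paragraph{Control problems with structured data}
Networks of size polynomial in both $d$ and $1/\eps$ exist for several classes of problems whose coefficients are themselves represented by small networks \cite{ReisingerZhang,GrohsHerrmann}. For Barron data, representations are known for the viscous Hamilton--Jacobi equation with three hidden layers \cite{EW}, and with one hidden layer for large discount rates \cite{FengLu} or short horizons \cite{JiWang}. Our costs need not have any short description, and the horizon is arbitrary. Picard Monte Carlo methods \cite{HJK} approximate the value gradient at a given state by calling the cost functions. They do not produce a stored policy, so our lower bounds do not apply to them. We use a simple version of this idea to generate training labels.

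\paragraph{Random features and low-degree polynomials}
In regression, about $d^k$ isotropic features behave like polynomials of degree $k$ \cite{GMMM}. For $L$-Lipschitz targets on the cube and $L^2$ error $\eps$, the width of a random ReLU network is characterized in \cite{Hsu} up to a constant factor in the exponent, through the degree $L^2/\eps^2$. Hermite truncation is a standard tool in learning under Gaussian inputs \cite{KOS}, and chaos expansions have been used for backward stochastic differential equations \cite{BriandLabart}. In these works the input law is fixed. Our passage from polynomials to features follows the same principle. What is new is the approximation theory under policy-dependent laws and the exact leading constant for the control objective.

\paragraph{Localized spectral approximation}
Finite propagation speed has long been used to localize functions of a Laplacian \cite{CGT,Sikora}, including in approximation theory \cite{FilbirMhaskar}. We combine it with a gradient bound for smoothed densities of the type in \cite{Hamilton}. No volume doubling or pointwise kernel bound is used, which keeps the constants independent of $d$.

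\section{Basic Setup}

\subsection{Finite Horizon Stochastic Control Problem}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $W$ be a standard Brownian motion in $\R^d$ and $\Ac\subseteq\R^d$ a closed action set. The state and the objective are
\begin{equation}
\label{eq:problem}
\begin{gathered}
dX_t=\bigl(\Lambda X_t+F(X_t)+\alpha_t\bigr)dt+dW_t,\qquad X_0=0,\\
J(\alpha)=\E\Bigl[\int_0^T\bigl(f(X_t)+c(\alpha_t)\bigr)dt+g(X_T)\Bigr].
\end{gathered}
\end{equation}
An admissible control is a progressively measurable $\Ac$-valued process with $\E\int_0^T|\alpha_t|^2dt<\infty$, on any filtered space carrying $W$. The infimum of $J$ is $J^\star$. The set $\Ac$ may lie in a subspace, so some coordinates may be unactuated. A \emph{policy} is a nonanticipative function $H(t,X)$ of the state path for which the closed-loop equation has a solution with an admissible control. We write $J(H)$ for its objective. Define
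\[
c^*(q)=\max_{a\in\Ac}\{a\cdot q-c(a)\},
\]
and let the \emph{best response} $\br(q)$ be a measurable choice of maximizer. For $c(a)=|a|^2/2$ and convex $\Ac$, it is the projection onto $\Ac$.

Let $X^0$ solve \eqref{eq:problem} with $F=0$ and $\alpha=0$. Its transition semigroup is $P_s$. Its law at time $t$ is $\gamma_t=N(0,\Sigma_t)$, where $\Sigma_t=\int_0^te^{s\Lambda}e^{s\Lambda^\top}ds$. We write $\|\cdot\|_t$ for the norm of $L^2(\gamma_t)$ and $\gamma$ for the standard Gaussian law.

\subsection{Random Feature Neural Network Policies}

Decisions are made at the dates $t_i=ih$, $i=0,\ldots,M-1$, with $h=T/M$. One network serves all dates and takes the date index as an input:
\begin{equation}
\label{eq:rfnn}
u_N(i,x)=\sum_{\ell=1}^N w_\ell\,(A_\ell\cdot x+\tau_\ell\, i+b_\ell)_+ ,\qquad w_\ell\in\R^d .
\end{equation}
All hidden parameters are independent. The weights $A_\ell$ have the multivariate Student law $t_5(0,I_d)$, and $\tau_\ell$ and $b_\ell$ have the law $t_2$. These are the laws of \cite{HFG}, except that the date weight is drawn like a bias. We write $\Erf$ for the expectation over the draw.

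Let $\Pi_R$ be the projection onto the ball of radius $R\in(0,\infty]$. The RFNN policy $H_N$ with clipping radius $R$ plays
\begin{equation}
\label{eq:policy}
\alpha_t=\br\bigl(\Pi_Ru_N(i,X_{t_i})\bigr),\qquad t_i\le t<t_{i+1}.
\end{equation}

To compare architectures, we write $\Pdim\Hc\le D$ for a policy class $\Hc$ if, for each coordinate $j$, the subgraphs of the functions $(t,X)\mapsto H_j(t,X)$, $H\in\Hc$, have VC dimension at most $D$. ReLU networks with $S$ real parameters and $r$ layers have $D=O(Sr\log S)$ \cite{BHLM}, with or without coordinatewise clipping. If $\br\circ\Pi_R$ is the projection onto a ball, the class \eqref{eq:policy} has $D=O(dN)$ for every $M$. Indeed, each subgraph is then described by a bounded number of inequalities of degree at most two in the $dN$ output weights, and \cite[Theorem~8.3]{AB} applies.

\subsection{Assumptions}

Throughout, $\|\Lambda\|\le K$ and $\sup_x|F(x)|\le K$. We use one of two further assumptions.

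\begin{assumption}[Lipschitz data]
\label{ass:lip}
The maps $x\mapsto\Lambda x+F(x)$, $f$ and $g$ are Lipschitz with constants $L_F$, $L_f$ and $L_g$. The set $\Ac$ is convex and contains $0$. The cost $c$ is continuous and $\mu$-strongly convex on $\Ac$, with minimum $c(0)=0$.
\end{assumption}

Under this assumption $\br=\nabla c^*$ is $\mu^{-1}$-Lipschitz and $\br(0)=0$. We set
\[
L_t=L_ge^{L_F(T-t)}+L_f\int_0^{T-t}e^{L_Fs}ds,\qquad L=L_0,
\]
and suppose $L>0$. In \eqref{eq:model} we have $L=L_g$, $\mu=1$ and $\|\Sigma_T\|=T$.

\begin{assumption}[Measurable data]
\label{ass:meas}
The functions $F$, $f$ and $g$ are measurable, with $|f|,|g|\le K$. The set $\Ac$ is a nonempty compact subset of the ball of radius $K$, and $c$ is continuous with $|c|\le K$.
\end{assumption}

The letter $C$ denotes constants that depend only on $T$ and the constants in the assumption in force. Constants $C_k$ may also depend on $k$. No constant depends on $d$.

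\section{Theory}

\subsection{Properties of RFNN}

We first show that an RFNN can reproduce a separate polynomial at each date.

\begin{proposition}
\label{prop:rf}
Let $k,M\ge2$ and $\zeta>0$. There is $C'=C'(k,M,\zeta,T,K)$ with the following property. If $N\ge C'd^{k+3}$ and $U_1,\ldots,U_{M-1}:\R^d\to\R^d$ are polynomials of degree at most $k$, there are output weights, measurable in the feature draw, such that
\[
\Erf\sum_{i=1}^{M-1}\|u_N(i,\cdot)-U_i\|_{t_i}\le\zeta\max_i\|U_i\|_{t_i}.
\]
\end{proposition}

Next we choose the polynomials. For $u\in L^2(\gamma)$, let $u_j$ be its component in the Hermite chaos of order $j$. For a set $B$, let $B^\rho$ be its closed $\rho$-neighbourhood.

\begin{proposition}
\label{prop:local}
There are absolute constants $k_0$ and $C_0$ such that, for each $k\ge k_0$, there are explicit numbers $\mathfrak m_j\in[0,2]$ for which
\[
S_ku=\sum_{j\ge0}\mathfrak m_ju_j,\qquad \bar S_ku=\sum_{j\le k}\mathfrak m_ju_j
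\]
satisfy $\|S_ku-\bar S_ku\|_{L^2(\gamma)}\le C_0k^{-5}\|u\|_{L^2(\gamma)}$. Moreover, with $\rho=k^{-1/4}$, every Lipschitz vector field $u$ and every Borel set $B$ satisfy
\begin{equation}
\label{eq:local}
\int_B|u-S_ku|^2d\gamma\le\frac{1+C_0k^{-1/8}}{k}\int_{B^\rho}\|\nabla u\|_F^2\,d\gamma .
\end{equation}
\end{proposition}

Write $S_k^t$ and $\bar S_k^t$ for these operators in the variable $z=\Sigma_t^{-1/2}x$. Then $\bar S_k^tu$ is a polynomial of degree at most $k$. The next theorem says that it approximates $u$ under all controlled laws simultaneously.

\begin{theorem}
\label{thm:jackson}
Let $0<t\le T$ and $k\ge k_0$. Let $u:\R^d\to\R^d$ be Lipschitz with $|u|\le L$ and $\|\nabla u\|_F\le G$, and let $\|\tilde u-\bar S^t_ku\|_t\le\zeta$. Then every process $dX_s=(\Lambda X_s+\beta_s)ds+dW_s$, $X_0=0$, with $\beta$ progressively measurable and $|\beta|\le K'$, satisfies
\begin{equation}
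\label{eq:jackson}
\E\bigl|u(X_t)-\Pi_L\tilde u(X_t)\bigr|^2
\le\bigl(1+Ck^{-1/9}\bigr)\frac{\|\Sigma_t\|}{k}\,\E\|\nabla u(X_t)\|_F^2+C(1+G^2)k^{-5}+C\zeta ,
\end{equation}
where $C$ depends only on $T,K,K'$ and $L$.
\end{theorem}

In particular, $\beta$ may be the closed-loop drift generated by $\tilde u$ itself.

\subsection{Approximation error}

The function to be approximated is $p=-\nabla V$, where $V$ is the value function. The following facts are of a standard kind. We need them with constants that do not depend on $d$.

\begin{proposition}
\label{prop:value}
Under either assumption, $|p(t,x)|\le C(T-t)^{-1/2}$ and
\begin{equation}
\label{eq:mild}
p(t)=-\nabla P_{T-t}g+\int_t^T\nabla P_{s-t}\bigl[F\cdot p(s)+c^*(p(s))-f\bigr]ds .
\end{equation}
For every admissible control, with $p_t=p(t,X_t)$,
\begin{equation}
\label{eq:gap}
J(\alpha)-J^\star=\E\int_0^T\bigl(c(\alpha_t)+c^*(p_t)-\alpha_t\cdot p_t\bigr)dt .
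\end{equation}
Under Assumption~\ref{ass:lip}, also $|p(t,x)|\le L_t$ and $\|\nabla p(t,x)\|_F\le C(T-t)^{-1/2}$. There is then a vector field $r$ with $|r(t,x)|\le L_f+L_FL_t$ such that, for $t<t'<T$ and every bounded control,
\begin{gather}
\label{eq:duhamel}
p(t)=P_{t'-t}p(t')+\int_t^{t'}P_{s-t}\bigl[\nabla p(s)\bigl(F+\br(p(s))\bigr)-r(s)\bigr]ds,\\
\label{eq:ito}
dp_t=\nabla p(t,X_t)\bigl(dW_t+(\alpha_t-\br(p_t))\,dt\bigr)+r(t,X_t)\,dt .
\end{gather}
\end{proposition}

Combining these statements gives the main upper bound.

\begin{theorem}
\label{thm:lip}
Suppose that Assumption~\ref{ass:lip} holds. Let $k\ge2$, $M=k^2$, $R=L$ and $N\ge C_kd^{k+3}$. There are output weights such that
\begin{equation}
\label{eq:upper}
\Erf[J(H_N)]-J^\star\le\frac{L^2\|\Sigma_T\|}{2\mu k}+Ck^{-10/9}.
\end{equation}
\end{theorem}

Polynomial width remains sufficient without continuity in the state or convexity in the action.

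\begin{theorem}
\label{thm:meas}
Suppose that Assumption~\ref{ass:meas} holds. Let $k\ge2$, $M=k^2$, $R=\infty$ and $N\ge C_kd^{k+3}$. There are output weights such that $\Erf[J(H_N)]-J^\star\le Ck^{-1/2}$.
\end{theorem}

\subsection{Statistical error}

We now estimate the output weights from finitely many samples. We count operations on real numbers, and treat random draws and standard matrix functions as available at polynomial cost.

\begin{theorem}
\label{thm:alg}
In the setting of Theorem~\ref{thm:lip}, a randomized algorithm returns output weights for which \eqref{eq:upper} holds, with the expectation taken also over its samples. It uses at most $C_kd^{\,k+4\log_2k+2}$ evaluations of $F,f,g$ and $c^*$, and at most $C_kNd^{O(k)}$ further operations.
\end{theorem}

\subsection{Lower bounds}

We turn to arbitrary policy classes, which may depend on the whole state history. The proof constructs terminal costs for which no policy in a small class does noticeably better than the zero control.

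\begin{theorem}
\label{thm:lower}
Fix $L,T>0$ and an integer $m\ge3$.
\begin{enumerate}
\item[(i)] In problem \eqref{eq:model}, there are random $L$-Lipschitz terminal costs $g_d$ on $\R^d$ such that, for every sequence of policy classes with $\Pdim\Hc_d\le d^{m-2}$ and every $\delta>0$,
\[
\PP\Bigl(\inf_{H\in\Hc_d}J(H)-J^\star\ge\frac{L^2T}{2m}-\delta\Bigr)\longrightarrow1\qquad(d\to\infty).
\]
\item[(ii)] Restrict the actions in \eqref{eq:model} to the unit ball and let $m\ge m_0(T)$. There are random continuous costs with $|g_d|\le1$ such that, for every such sequence of classes, the gap is at least $\frac13\sqrt{T/m}$ with probability tending to one.
\end{enumerate}
\end{theorem}

We finally combine the two sides. In \eqref{eq:model}, let $N^\star(d,\eps)$ be the least $N$ such that, for some $M$ and with $R=L$, every $L$-Lipschitz $g$ satisfies $\Erf\inf_wJ(H_N)-J^\star\le\eps$. Let $D^\star(d,\eps)$ be the least $D$ for which the same guarantee is achieved by a class with $\Pdim\Hc\le D$. This class may be random, with a law that does not depend on $g$.

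\begin{corollary}
\label{cor:sharp}
Fix $L,T>0$. The lower and upper limits as $d\to\infty$ of $\log N^\star(d,\eps)/\log d$ and of $\log D^\star(d,\eps)/\log d$ are all equal to
\[
\frac{L^2T}{2\eps}+O(\eps^{-8/9})\qquad(\eps\to0).
\]
For actions in the unit ball, measurable costs $|g|\le1$ and $R=\infty$, the corresponding limits lie between two positive multiples of $\eps^{-2}$.
\end{corollary}

\begin{remark}
A class of $2^D$ policies has pseudo-dimension at most $D$. Theorem~\ref{thm:lower} therefore also applies to any training method that receives at most $d^{m-2}$ bits of information about $g$ and returns a policy that no longer calls $g$.
\end{remark}

A Gaussian state distribution alone does not explain the polynomial width. The noise that follows the decision is needed.

\begin{proposition}
\label{prop:nonoise}
Let $X\sim\gamma$ and $J(H)=\E[\frac12|H(X)|^2+g(X+H(X))]$ for measurable $H:\R^d\to\R^d$. For all large $d$ and every class with $\Pdim\Hc\le2^d$, there is a $1$-Lipschitz $g$ with $\inf_{\Hc}J-\inf J\ge1/100$.
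\end{proposition}

\section{Benchmark problems}

The semilinear example of \cite{HFG} discretizes $dX=2\alpha\,dt+\sqrt2\,dW$ on $[0,1]$ with action cost $|\alpha|^2$. Doubling time turns it into \eqref{eq:model} with $T=2$. Its terminal cost $\log((1+|x|^2)/2)$ is $1$-Lipschitz in every dimension. Theorems~\ref{thm:lip} and~\ref{thm:alg} therefore apply without truncating the state. Over all $1$-Lipschitz terminal costs, the width exponent for this equation is $(1+o(1))/\eps$. This is a worst-case statement, and a particular cost can be much easier.

The linear--quadratic and Heston examples of \cite{HFG} have controlled or state-dependent volatility and lie outside our results. So do general trajectory-dependent losses, and problems whose Euclidean constants grow with $d$. We have not optimized $C_k$ or the remainder in \eqref{eq:upper}, and we report no numerical experiments.

\appendix
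\section{Proofs}

\subsection{Gaussian and covering estimates}

We have $e^{-2KT}sI\preceq\Sigma_s\preceq e^{2KT}sI$. With $\xi\sim\gamma$ and $B_s=e^{s\Lambda^\top}\Sigma_s^{-1/2}$, Gaussian integration by parts gives, for scalar $\phi$,
\begin{equation}
\label{eq:ibp}
\nabla P_s\phi(x)=B_s\,\E\bigl[\xi\,\phi(e^{s\Lambda}x+\Sigma_s^{1/2}\xi)\bigr].
\end{equation}
For Lipschitz $\phi$ we also have $\nabla P_s\phi=e^{s\Lambda^\top}P_s\nabla\phi$. Bessel's inequality in \eqref{eq:ibp}, summed over the components of a vector-valued $\phi$, gives
\begin{equation}
\label{eq:bessel}
\|\nabla P_s\phi\|_F\le Cs^{-1/2}\sup|\phi| .
\end{equation}

Let $Z_t=\Sigma_t^{-1/2}X^0_t$ and $0<s<t$. Since $\Sigma_t=e^{s\Lambda}\Sigma_{t-s}e^{s\Lambda^\top}+\Sigma_s$, the matrix $\Gamma=\E[Z_{t-s}Z_t^\top]$ satisfies $\Gamma^\top\Gamma=I-\Sigma_t^{-1/2}\Sigma_s\Sigma_t^{-1/2}$. Hence
\begin{equation}
\label{eq:corr}
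\|\Gamma\|^2\le1-e^{-4KT}s/t .
\end{equation}
For a process $X$ as in Theorem~\ref{thm:jackson} and any path functional $\Phi$, Girsanov's theorem and Cauchy--Schwarz give
\begin{equation}
\label{eq:girsanov}
\E|\Phi(X)|\le e^{K'^2T/2}\bigl(\E|\Phi(X^0)|^2\bigr)^{1/2}.
\end{equation}

A $[0,1]$-valued class of pseudo-dimension $D\ge1$ has an $\eta$-net of size at most $e(D+1)(2e/\eta)^D$ in $L^1(\nu)$, for every probability measure $\nu$ \cite{Haussler}. Define the cutoff
\[
\chi_R(a)=a\min\{1,(2-|a|/R)_+\}.
\]
It is $3$-Lipschitz, bounded by $R$, and unchanged when the coordinates of $a$ are first clipped to $[-2R,2R]$. Cover each clipped coordinate separately, at a precision polynomial in $1/d$. If $\Pdim\Hc\le D$, this gives a $d^{-1}$-net $\mathcal N$ of $\{\chi_R(H):H\in\Hc\}$ in $L^2(\nu)$, consisting of functions bounded by $R$, with
\begin{equation}
\label{eq:net}
\log|\mathcal N|\le C(R)\,dD\log(2d).
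\end{equation}

\subsection{Proof of Proposition~\ref{prop:rf}}
\begin{proof}
Here constants may depend on $k,M,\zeta,T,K$. Normalize $\max_i\|U_i\|_{t_i}=1$.

\emph{Ridge representation.} Expand $U_i=\sum_{j\le k}\langle T_{ij},{:}x^{\otimes j}{:}\rangle$ in Wick powers for $\gamma_{t_i}$ \cite[Chapter~3]{Janson}, with one symmetric tensor for each output coordinate. Since $\Sigma_{t_i}\succeq C^{-1}I$, we have $\|T_{ij}\|_F\le C$.

Let $\theta$ be uniform on the unit sphere. On symmetric tensors define $\mathcal K_jT=\E[\langle T,\theta^{\otimes j}\rangle\theta^{\otimes j}]$. Keeping only the top chaos of $\langle T,\xi^{\otimes j}\rangle$ gives
\[
\langle T,\mathcal K_jT\rangle=\frac{\E\langle T,\xi^{\otimes j}\rangle^2}{\E|\xi|^{2j}}\ge\frac{\|T\|_F^2}{(d+2k)^j}.
\]
Thus $q_{ij}(\theta)=\langle\mathcal K_j^{-1}T_{ij},\theta^{\otimes j}\rangle$ satisfies $\E[q_{ij}(\theta)\theta^{\otimes j}]=T_{ij}$, and $\bar q=\sum_{i,j}|q_{ij}|$ satisfies $\E\bar q^2\le Cd^k$. The Wick power ${:}(\theta\cdot x)^j{:}$ is a polynomial in $\theta\cdot x$ with bounded coefficients. Therefore
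\[
U_i(x)=\E\,\psi_{i\theta}(\theta\cdot x),
\]
where $\psi_{i\theta}$ is a univariate polynomial of degree at most $k$ with coefficients bounded by $C\bar q(\theta)$.

\emph{Merging the dates.} Let $\vartheta$ be a fixed $C^2$ cutoff equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $S=S_0\sqrt{\log(2d)}\ge1$, let $\lambda$ be uniform on $[4S,5S]$, and set
\[
\Psi_{\theta\lambda}(y)=\sum_{i=1}^{M-1}\vartheta\Bigl(\frac{y-\lambda i}{S}\Bigr)\psi_{i\theta}(y-\lambda i),
\qquad \bar u(i,x)=\E\,\Psi_{\theta\lambda}(\theta\cdot x+\lambda i).
\]
Then $\Psi_{\theta\lambda}(y+\lambda i)=\psi_{i\theta}(y)$ for $|y|\le S$. Also $|\Psi_{\theta\lambda}|+|\Psi''_{\theta\lambda}|\le CS^k\bar q(\theta)$, and the support lies in $[-7MS,7MS]$. Under $\gamma_{t_i}$ the variable $\theta\cdot x$ is centered Gaussian with bounded variance. Hence
\[
\|\bar u(i,\cdot)-U_i\|_{t_i}\le Cd^{k/2}e^{-S^2/C}\le\zeta/(2M)
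\]
if $S_0$ is large enough.

\emph{Sampling.} Write a feature as $\varrho\,(\theta\cdot x+\lambda i+\beta)_+$, where $\varrho=|A|$ and $(\theta,\lambda,\beta)=(A,\tau,b)/\varrho$. The direction $\theta$ is uniform and independent of $(\varrho,\lambda,\beta)$. The event $\mathcal G=\{1/2\le\varrho\le3\sqrt d\}$ has probability at least $2/5$, because $\E\varrho^2=5d/3$ and the $t_5$ density is bounded by $2/5$. Given $A$ in this event, $(\lambda,\beta)$ has a density $\varpi_\varrho$, and $\varpi_\varrho\ge C^{-1}d^{-2}S^{-6}$ on $[4S,5S]\times[-7MS,7MS]$. Give the feature the weight $w/N$, where
\[
w=\frac{\mathbf 1_{\mathcal G}\,\mathbf 1_{[4S,5S]}(\lambda)\,\Psi_{\theta\lambda}''(-\beta)}{\PP(\mathcal G)\,S\varrho\,\varpi_\varrho(\lambda,\beta)} .
\]
Since $\Psi(y)=\int\Psi''(-\beta)(y+\beta)_+d\beta$, we get $\Erf u_N=\bar u$. The features are independent, so
\[
\Erf\|u_N(i,\cdot)-\bar u(i,\cdot)\|_{t_i}^2\le\frac{Cd^2S^{C}\,\E\bar q^2}{N}\le\frac{Cd^{k+3}}{N}.
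\]
This is at most $(\zeta/2M)^2$ for large $C'$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}
\begin{proof}
Fix an even Schwartz probability density $\kappa$ on $\R$ whose Fourier transform is supported in $[-1,1]$. With $a=\sqrt k-k^{3/8}$, define
\[
m_0(\lambda)=\int_{-a}^a\rho\,\kappa(\rho(\lambda-y))\,dy,\qquad \mathfrak m=m_0/m_0(0),\qquad \mathfrak m_j=\mathfrak m(\sqrt j).
\]
The density $\rho\kappa(\rho\,\cdot)$ has mass $O(k^{-5})$ outside $[-k^{3/8},k^{3/8}]$. For large $k$ it follows that $0\le\mathfrak m\le2$ on $\R$, and
\[
\mathfrak m(\lambda)=O(k^{-5})\ \text{ for }|\lambda|\ge\sqrt k,\qquad
1-\mathfrak m(\lambda)=O(k^{-5})\ \text{ for }|\lambda|\le\sqrt k-2k^{3/8}.
\]
The first estimate bounds $S_k-\bar S_k$. The second, together with $|1-\mathfrak m|\le1$, gives
\begin{equation}
\label{eq:mult}
\sup_{j\ge1}\frac{(1-\mathfrak m_j)^2}{j}\le\frac{1+C_0k^{-1/8}}{k}.
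\end{equation}

The function $\psi(\lambda)=(1-\mathfrak m(\lambda))/\lambda^2$ is even, entire of exponential type at most $\rho$, and integrable on $\R$. By the Paley--Wiener theorem, $\psi(\lambda)=\int_0^\rho\hat\psi(s)\cos(s\lambda)ds$ with $\hat\psi$ bounded. Let $\mathcal L=-\Delta+z\cdot\nabla$, which acts on chaos $j$ as multiplication by $j$. Its wave equation has unit propagation speed: if $\phi\in L^2(\gamma)$ vanishes outside $B$, then $\cos(s\sqrt{\mathcal L})\phi$ vanishes outside $B^{s}$ \cite{CGT,Sikora}.

For such $\phi$, the function $\Phi=\psi(\sqrt{\mathcal L})\phi$ therefore vanishes outside $B^\rho$. It satisfies $\mathcal L\Phi=\phi-S_k\phi$. For scalar Lipschitz $u$ we obtain
\[
\int(u-S_ku)\phi\,d\gamma=\int u\,\mathcal L\Phi\,d\gamma=\int_{B^\rho}\nabla u\cdot\nabla\Phi\,d\gamma,
\qquad
\int|\nabla\Phi|^2d\gamma=\sum_{j\ge1}\frac{(1-\mathfrak m_j)^2}{j}\|\phi_j\|_{L^2(\gamma)}^2 .
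\]
Take $\phi=\mathbf 1_B(u-S_ku)$ and use Cauchy--Schwarz and \eqref{eq:mult}. This proves \eqref{eq:local} for scalar $u$. Summing over coordinates proves it for vector fields.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jackson}}
\begin{proof}
\emph{Slowly varying weights.} Suppose that $\log\tilde w$ is $\ell$-Lipschitz. Then $\{\tilde w>y\}^\rho\subseteq\{\tilde w\ge ye^{-\ell\rho}\}$. Apply \eqref{eq:local} to $B=\{\tilde w>y\}$ and integrate over $y>0$. For every Lipschitz vector field $v$ this gives
\begin{equation}
\label{eq:weighted}
\int|v-S_kv|^2\,\tilde w\,d\gamma\le e^{\ell\rho}\,\frac{1+C_0k^{-1/8}}{k}\int\|\nabla v\|_F^2\,\tilde w\,d\gamma .
\end{equation}
We will compare the law of $Z=\Sigma_t^{-1/2}X_t$ with such a weight.

\emph{Removing the drift for a short time.} Let $s=tk^{-1/4}$ and $\delta=k^{-1/9}$. Let $\PP'$ be the Girsanov measure that removes $\beta$ on $[t-s,t]$. Under either of $\PP$ and $\PP'$, the logarithm of their likelihood ratio is a martingale term with quadratic variation at most $K'^2s$, plus a term bounded by $K'^2s/2$. Since $\delta^2/s\ge k^{1/36}/T$, it exceeds $\delta$ in absolute value with probability at most $Ck^{-5}$. Let $w$ be the density of $Z$ under $\PP'$ with respect to $\gamma$. For $0\le\phi\le1$ we get
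\begin{equation}
\label{eq:compare}
\E\phi(Z)\le e^\delta\int\phi\,w\,d\gamma+Ck^{-5},\qquad
\int\phi\,w\,d\gamma\le e^\delta\,\E\phi(Z)+Ck^{-5}.
\end{equation}

\emph{Regularity of the weight.} Let $w_0$ be the density of $\Sigma_{t-s}^{-1/2}X_{t-s}$ with respect to $\gamma$. By \eqref{eq:girsanov}, $\|w_0\|_{L^2(\gamma)}\le C$. Under $\PP'$ the transition from $t-s$ to $t$ is that of $X^0$. With $\Gamma$ from \eqref{eq:corr},
\[
w(z)=\E[w_0(Z_{t-s})\mid Z_t=z]=\E\,w_0\bigl(\Gamma z+(I-\Gamma\Gamma^\top)^{1/2}\xi\bigr).
\]
Define $\tilde w$ by the same formula with $\min(w_0,k^5)+k^{-5}$ in place of $w_0$. Then $\|w-\tilde w\|_{L^1(\gamma)}\le Ck^{-5}$, so \eqref{eq:compare} also holds for $\tilde w$.

Integration by parts gives
\[
\nabla\log\tilde w(z)=\Gamma^\top(I-\Gamma\Gamma^\top)^{-1/2}\int y\,\nu_z(dy),
\]
where $\nu_z$ is a probability measure with $d\nu_z/d\gamma\le2k^{10}$. Let $\bar y$ be its mean. Jensen's inequality gives $e^{|\bar y|^2}\le\int e^{\bar y\cdot y}d\nu_z\le2k^{10}e^{|\bar y|^2/2}$, so $|\bar y|^2\le2\log(2k^{10})$. By \eqref{eq:corr}, $\log\tilde w$ is $\ell$-Lipschitz with $\ell\le Ck^{1/8}\sqrt{\log k}$. In particular $\ell\rho\le Ck^{-1/9}$.

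\emph{Conclusion.} The function $|u-\Pi_LS_k^tu|^2$ is bounded by $4L^2$ and by $|u-S^t_ku|^2$. Apply to it the first inequality of \eqref{eq:compare} with $\tilde w$. Then apply \eqref{eq:weighted} to $v(z)=u(\Sigma_t^{1/2}z)$, and the second inequality of \eqref{eq:compare} to $\|\nabla u\|_F^2$. This proves \eqref{eq:jackson} for $S_k^tu$ in place of $\tilde u$, without the last term. Finally,
\[
|u-\Pi_L\tilde u|^2\le|u-\Pi_LS^t_ku|^2+4L\,|\tilde u-S_k^tu|,
\]
and $\E|\tilde u-S_k^tu|(X_t)\le C(\zeta+k^{-5})$ by \eqref{eq:girsanov} and Proposition~\ref{prop:local}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:value}}
\begin{proof}
Under Assumption~\ref{ass:lip}, first restrict the actions to $|a|\le L/\mu$. In both cases $c^*$ is then Lipschitz. By \eqref{eq:bessel}, the right side of \eqref{eq:mild} is a contraction for the norm $\sup_{t,x}e^{-\omega(T-t)}(T-t)^{1/2}|p(t,x)|$ when $\omega\ge C$. Let $p$ be the fixed point and set
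\[
V(t)=P_{T-t}g-\int_t^TP_{s-t}\bigl[F\cdot p(s)+c^*(p(s))-f\bigr]ds .
\]
Then $p=-\nabla V$. By interior parabolic regularity \cite{KrylovSob}, $V\in W^{1,2}_{q,\mathrm{loc}}$ for $t<T$ and every finite $q>1$, and
\begin{equation}
\label{eq:hjb}
\partial_tV+\tfrac12\Delta V+(\Lambda x+F)\cdot\nabla V+f-c^*(-\nabla V)=0 .
\end{equation}
For a bounded control, the law of $X$ is equivalent to that of $X^0$. Hence $V(t,X_t)\to g(X_T)$ as $t\uparrow T$, by martingale convergence under the latter law. The It\^o--Krylov formula \cite[Section~2.10]{Krylov} gives \eqref{eq:gap} with $V(0,0)$ in place of $J^\star$, and likewise from any starting point. The integrand is nonnegative and vanishes for the bounded feedback $\br(p)$. So $V$ is the value function. This completes the proof under Assumption~\ref{ass:meas}.

Under Assumption~\ref{ass:lip}, running one control and one noise from two starting points shows that $V(t,\cdot)$ is $L_t$-Lipschitz. Thus $|p|\le L$, the action restriction is inactive, and \eqref{eq:hjb} holds with the original $c^*$. Its coefficients are locally H\"older, so $V\in C^{1,2}$ for $t<T$. It\^o's formula now gives \eqref{eq:gap} for all admissible controls.

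Differentiating \eqref{eq:hjb} shows that $p\in W^{1,2}_{q,\mathrm{loc}}$ and
\[
\partial_tp+\tfrac12\Delta p+\nabla p\,\bigl(\Lambda x+F+\br(p)\bigr)=r,\qquad r=\nabla f-(\Lambda+\nabla F)^\top p .
\]
In the variable $e^{-t\Lambda}x$ this system has bounded coefficients and a bounded right side. Interior estimates therefore show that $n(t)=\sup_x\|\nabla p(t,x)\|_F$ is locally bounded on $[0,T)$. The It\^o--Krylov formula gives \eqref{eq:duhamel} and \eqref{eq:ito}. By \eqref{eq:duhamel} and \eqref{eq:bessel},
\[
n(t)\le C(t'-t)^{-1/2}+C\int_t^{t'}(s-t)^{-1/2}(1+n(s))\,ds .
\]
The weighted norm above, with $t'$ in place of $T$, yields $n(t)\le C(t'-t)^{-1/2}$. Let $t'\uparrow T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}
\begin{proof}
Fix any network $u_N$ and let $X$ be its closed-loop trajectory. Write $q_t=\Pi_Lu_N(i,X_{t_i})$ on $[t_i,t_{i+1})$, and set
\[
\mathcal E^2=\E\int_0^T|p_t-q_t|^2dt,\qquad I^2=\E\int_0^T\|\nabla p(t,X_t)\|_F^2\,dt .
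\]
The integrand in \eqref{eq:gap} equals $c^*(p_t)-c^*(q_t)-\nabla c^*(q_t)\cdot(p_t-q_t)$. Hence
\begin{equation}
\label{eq:breg}
J(H_N)-J^\star\le\mathcal E^2/(2\mu),\qquad\mathcal E\le2L\sqrt T .
\end{equation}
This proves the theorem for $k<k_0$. Let $k\ge k_0$ and set
\[
\zeta=\sum_{i=1}^{M-1}\bigl\|u_N(i,\cdot)-\bar S_k^{t_i}p(t_i)\bigr\|_{t_i}.
\]

\emph{Energy estimate.} Apply It\^o's formula to $|p_t|^2$ on $[0,t']$ using \eqref{eq:ito}. We have $|p_{t'}|\le L_{t'}$ and $2|p\cdot r|\le2L_t(L_f+L_FL_t)=-\frac{d}{dt}L_t^2$. Also $|\alpha_t-\br(p_t)|\le|q_t-p_t|/\mu$. If $I_{t'}$ denotes $I$ with the integral stopped at $t'$, it follows that $I_{t'}^2\le L^2+2LI_{t'}\mathcal E/\mu$. Solving this inequality and letting $t'\uparrow T$ gives
\begin{equation}
\label{eq:energy}
I\le L+2L\mathcal E/\mu\le C .
\end{equation}

\emph{Passing to the dates.} By \eqref{eq:ito} and \eqref{eq:energy},
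\begin{equation}
\label{eq:hold}
\sum_{i=0}^{M-1}\int_{t_i}^{t_{i+1}}\E|p_t-p_{t_i}|^2dt\le Ch(1+I^2)\le Ck^{-2}.
\end{equation}
Let $i\le M-2$ and $t\in[t_i,t_{i+1}]$. On this interval $\|\nabla p\|_F^2\le C/(T-t_{i+1})$. Differentiate \eqref{eq:duhamel} on $[t_i,t]$. Using Jensen's inequality for the first term and \eqref{eq:bessel} for the second gives
\[
\|\nabla p(t_i)\|_F^2\le P_{t-t_i}\|\nabla p(t)\|_F^2+\frac{C\sqrt h}{T-t_{i+1}} .
\]
By Pinsker's inequality, removing the drift $F+\alpha$ on $[t_i,t]$ changes the law of $X_t$ by at most $C\sqrt h$ in total variation. Evaluate the last display at $X_{t_i}$, take expectations, integrate over $t$ and sum over $i$. This yields
\begin{equation}
\label{eq:riemann}
h\sum_{i=1}^{M-2}\E\|\nabla p(t_i,X_{t_i})\|_F^2\le I^2+Ck^{-1}\log k .
\end{equation}

\emph{Approximation under the closed-loop law.} For $1\le i\le M-2$, apply Theorem~\ref{thm:jackson} with $u=p(t_i)$, $\tilde u=u_N(i,\cdot)$, $\beta=F(X)+\alpha$, $K'=K+L/\mu$ and $G^2\le Ck^2$. At the first and last dates use $|p-q|\le2L$. With \eqref{eq:riemann} and $I\le C$ we get
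\[
h\sum_{i=0}^{M-1}\E|p_{t_i}-q_{t_i}|^2\le\frac{\|\Sigma_T\|}{k}I^2+Ck^{-10/9}+C\zeta .
\]
Combine this with \eqref{eq:hold} by the triangle inequality. The cross term is at most $Ck^{-1}(k^{-1/2}+\sqrt\zeta)\le C(k^{-3/2}+\zeta)$, so $\mathcal E^2$ obeys the same bound. In particular $\mathcal E\le C(k^{-1/2}+\sqrt\zeta)$. Then \eqref{eq:energy} gives $I^2\le L^2+C(k^{-1/2}+\sqrt\zeta)$. Substituting this and using \eqref{eq:breg},
\begin{equation}
\label{eq:robust}
J(H_N)-J^\star\le\frac{L^2\|\Sigma_T\|}{2\mu k}+Ck^{-10/9}+C\zeta .
\end{equation}
The polynomials $\bar S_k^{t_i}p(t_i)$ have norm at most $2L$. Proposition~\ref{prop:rf} supplies weights with $\Erf\zeta\le k^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:meas}}
\begin{proof}
For $\alpha=\br(q)$, the integrand in \eqref{eq:gap} equals $c^*(p)-c^*(q)-\br(q)\cdot(p-q)\le2K|p-q|$. It is also at most $C(1+|p|)$, so the first interval contributes at most $Ch$. By \eqref{eq:girsanov},
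\begin{equation}
\label{eq:meas}
J(H_N)-J^\star\le Ch+C\sum_{i=1}^{M-1}\int_{t_i}^{t_{i+1}}\Bigl(\|p(t,X_t^0)-p(t_i,X^0_{t_i})\|_{L^2}+\|p(t_i)-u_N(i,\cdot)\|_{t_i}\Bigr)dt .
\end{equation}
We estimate both terms through \eqref{eq:mild}, whose source at time $s$ is bounded by $C(T-s)^{-1/2}$.

Let $|\phi|\le1$, $t\in[t_i,t_{i+1})$, $s>t$ and $Y_t=\nabla P_{s-t}\phi(X_t^0)$. Then $Y_{t_i}=e^{(t-t_i)\Lambda^\top}\E[Y_t\mid X^0_{t_i}]$. Two applications of \eqref{eq:bessel} give $\|\nabla^2P_{s-t}\phi\|_F\le C/(s-t)$. The conditional Gaussian Poincar\'e inequality and \eqref{eq:bessel} yield
\[
\|Y_t-Y_{t_i}\|_{L^2}\le C\min\Bigl\{\frac{\sqrt h}{s-t},\frac1{\sqrt{s-t}}\Bigr\}\le Ch^{1/4}(s-t)^{-3/4}.
\]
The part $s\in[t_i,t]$ of the integral for $p(t_i)$ is at most $C\sqrt h\,(T-t)^{-1/2}$. So the first term in \eqref{eq:meas} is at most $Ch^{1/4}(T-t)^{-3/4}$, and its total contribution is at most $Ck^{-1/2}$.

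Next, $P_s:L^2(\gamma_{t+s})\to L^2(\gamma_t)$ is a Gaussian conditional expectation. By \eqref{eq:corr} and \cite[Chapter~4]{Janson}, it maps chaos $j$ into chaos $j$ with norm at most $e^{-sj/C}$. Since $\nabla P_s\phi=e^{s\Lambda^\top/2}P_{s/2}\nabla P_{s/2}\phi$, the part of $\nabla P_s\phi$ of degree above $k$ has norm at most $Cs^{-1/2}e^{-sk/C}$. Let $U_i$ be the orthogonal projection of $p(t_i)$ onto polynomials of degree at most $k$. With $\sigma=T-t_i$,
\[
\|p(t_i)-U_i\|_{t_i}\le C\frac{e^{-\sigma k/C}}{\sqrt\sigma}+C\int_0^\sigma\frac{e^{-sk/C}}{\sqrt{s(\sigma-s)}}\,ds
\le\frac{C}{\sqrt\sigma}\bigl(e^{-\sigma k/C}+k^{-1/2}\bigr).
\]
The right side decreases in $\sigma$. Its Riemann sum is therefore bounded by its integral, which is at most $Ck^{-1/2}$. Finally $\|U_i\|_{t_i}\le Ck$, and we apply Proposition~\ref{prop:rf} with $\zeta=k^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
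\begin{proof}
We may assume $k\ge k_0$.

\emph{Labels.} We construct random estimates $\hat p_j(t,x)$ of $p(t,x)$, starting from $\hat p_0=0$. Write $\sigma=T-t$. Draw $\xi\sim\gamma$ and $U$ uniform on $[0,1]$. Set $s=\sigma U^2$ and $y_s=e^{s\Lambda}x+\Sigma_s^{1/2}\xi$, and define $y_\sigma$ in the same way. Let $q$ be an independent run of $\hat p_j(t+s,y_s)$ and form
\[
-B_\sigma\xi\,\bigl[g(y_\sigma)-g(e^{\sigma\Lambda}x)\bigr]
+2\sqrt{\sigma s}\,B_s\xi\,\bigl[F(y_s)\cdot q+c^*(q)-f(y_s)+f(e^{s\Lambda}x)\bigr].
\]
Define $\hat p_{j+1}(t,x)$ by averaging $n_0$ independent copies and applying $\Pi_L$.

Each copy has second moment at most $Cd^2$. By \eqref{eq:ibp}, its mean is the right side of \eqref{eq:mild} with $F\cdot p+c^*(p)$ replaced by $\E[F\cdot\hat p_j+c^*(\hat p_j)]$. By \eqref{eq:bessel}, the error $e_j(t)=\sup_x\E|\hat p_j(t,x)-p(t,x)|$ satisfies
\[
e_{j+1}(t)\le\frac{Cd}{\sqrt{n_0}}+C\int_t^T(s-t)^{-1/2}e_j(s)\,ds .
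\]
An exponential weight in time makes the integral operator a $\frac12$-contraction. Hence $e_j\le C(d/\sqrt{n_0}+2^{-j})$. Take $n_0=d^2k^4$ and $j=\lceil2\log_2k\rceil$. The resulting label $\hat p$ is bounded by $L$, has bias at most $Ck^{-2}$, and needs at most $C_kd^{4\log_2k+2}$ evaluations.

\emph{Coefficients.} At each date $t_i$ with $i\ge1$, label $n$ independent points from $\gamma_{t_i}$. Estimate each orthonormal Hermite coefficient of degree $j\le k$ by a sample mean and multiply it by $\mathfrak m_j$. Since $|\hat p|\le L$, each sample mean has total variance at most $L^2/n$. The resulting polynomial $\hat U_i$ satisfies
\[
\E\bigl\|\hat U_i-\bar S_k^{t_i}p(t_i)\bigr\|_{t_i}\le2L\,n^{-1/2}\binom{d+k}{k}^{1/2}+Ck^{-2}.
\]
This is at most $Ck^{-2}$ for $n=C_kd^k$.

\emph{Weights.} Apply the explicit construction of Proposition~\ref{prop:rf} to the $\hat U_i$, with precision $k^{-2}$. It requires solving linear systems of size at most $d^k$, whose entries are moments of the uniform law on the sphere. In the proof of \eqref{eq:robust}, the error at each date is multiplied by $h$. That bound therefore holds with $\zeta$ equal to the \emph{average} of the errors over the dates. This average has expectation at most $Ck^{-2}$, which proves the claim.
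\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Constants may depend on $m,L,T$, and all limits are as $d\to\infty$. For $S\subseteq\{1,\ldots,d\}$ write $z_S=\prod_{i\in S}z_i$. With independent standard Gaussian coefficients $\theta=(\theta_S)$, set
\[
Q(z)=\binom dm^{-1/2}\sum_{|S|=m}\theta_Sz_S .
\]

\emph{Step 1: the random polynomial.} For $0\le j\le m$ and unit vectors $v_1,\ldots,v_j$, the numbers $\partial_{v_1}\cdots\partial_{v_j}z_S$ are, up to a constant factor, entries of the symmetrization of $v_1\otimes\cdots\otimes v_j\otimes z^{\otimes(m-j)}$. Hence
\begin{equation}
\label{eq:var}
\E_\theta\bigl(\partial_{v_1}\cdots\partial_{v_j}Q(z)\bigr)^2\le Cd^{-m}|z|^{2(m-j)} .
\end{equation}
For $|z|^2\le2d$, a Gaussian maximum over nets of size $C^d$ gives
\begin{equation}
\label{eq:op}
\E_\theta\|\nabla^jQ(z)\|\le Cd^{(1-j)/2},\qquad 2\le j\le m,
\end{equation}
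where the norm is that of a multilinear form.

Let $Z,Z'\sim\gamma$ be independent of each other and of $\theta$. Given $Z$, the vector $\nabla Q(Z)$ is centered Gaussian. Its covariance has trace $m\binom d{m-1}^{-1}\sum_{|S|=m-1}Z_S^2$, which tends to $m$ in probability by the law of large numbers for U-statistics. By \eqref{eq:var}, the operator norm of this covariance tends to zero in probability. Therefore
\begin{equation}
\label{eq:gradnorm}
|\nabla Q(Z)|^2\to m\quad\text{in probability}.
\end{equation}
Similarly, the conditional covariance of $(Q(Z),Q(Z'))$ tends to the identity. A second moment computation then gives $\int\phi(Q)d\gamma\to\E\phi(\mathsf N)$ in probability, for bounded Lipschitz $\phi$ and $\mathsf N\sim N(0,1)$.

\emph{Step 2: a Lipschitz modification.} By \eqref{eq:op}, \eqref{eq:gradnorm} and Taylor's formula, there are numbers $\eta_d\to0$ such that $\PP(Z\in\mathcal G)\to1$ for
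\[
\mathcal G=\Bigl\{z:\ |Q(z)|\le\log d,\quad \sup_{|v|\le2\log d}|\nabla Q(z+v)|\le(1+\eta_d)\sqrt m\Bigr\}.
\]
The restriction of $Q/(1+\eta_d)$ to $\mathcal G$ is $\sqrt m$-Lipschitz. For points within distance $2\log d$ this follows from the gradient bound, and for the others from the bound on $|Q|$. Let $\tilde Q$ be its McShane extension to $\R^d$, with $\tilde Q=0$ if $\mathcal G$ is empty. Then $\nabla\tilde Q=\nabla Q/(1+\eta_d)$ almost everywhere on $\mathcal G$. Since $|\nabla\tilde Q|^2\le m=\E|\nabla Q(Z)|^2$,
\begin{equation}
\label{eq:mod}
\E|\nabla\tilde Q(Z)-\nabla Q(Z)|\to0,\qquad \tilde Q(Z)-Q(Z)\to0\ \text{ in probability}.
\end{equation}
The costs are
\[
g(x)=L\sqrt{T/m}\;\tilde Q(x/\sqrt T)\quad\text{in (i)},\qquad g(x)=\sin\tilde Q(x/\sqrt T)\quad\text{in (ii)}.
\]
They are $L'$-Lipschitz, with $L'=L$ and $L'=\sqrt{m/T}$ respectively.

\emph{Step 3: a small class cannot find the gradient.} Let $\E^0$ denote Wiener expectation for fixed $\theta$, and now put $Z=X_T/\sqrt T$. Let $R=2L'$. For a process $\varphi$ bounded by $R$, set
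\[
\Xi_\varphi(\theta)=\E^0\int_0^T|\varphi_t\cdot\nabla Q(Z)|\,dt .
\]
By \eqref{eq:var}, $\E_\theta\Xi_\varphi\le Cd^{-1/2}$. Since $\int|\nabla Q|^2d\gamma=m\binom dm^{-1}|\theta|^2$, the seminorm $\Xi_\varphi$ is $Cd^{-m/2}$-Lipschitz in $\theta$. Take the net \eqref{eq:net} for the product of normalized time and Wiener measure. Gaussian concentration gives
\[
\E_\theta\sup_{H\in\Hc_d}\Xi_{\chi_R(H)}\le Cd^{-1/2}+Cd^{-m/2}\sqrt{d^{m-1}\log(2d)}+Cd^{-1}\to0 .
\]
Let $v_t=\nabla P_{T-t}g(X_t)=\E^0[\nabla g(X_T)\mid\mathcal F_t]$. In both cases $\nabla g(X_T)$ is a bounded scalar multiple of $\nabla\tilde Q(Z)$. Policies are nonanticipative, so \eqref{eq:mod} gives
\begin{equation}
\label{eq:orth}
\sup_{H\in\Hc_d}\E^0Y_H\to0\ \text{ in probability},\qquad Y_H=\int_0^T|\chi_R(H_t)\cdot v_t|\,dt\le C .
\end{equation}

\emph{Step 4: no policy in the class improves on zero.} Let $\E^H$ denote the closed-loop expectation. It\^o's formula for $P_{T-t}g(X_t)$ gives
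\begin{equation}
\label{eq:vszero}
J(H)-J(0)=\E^H\int_0^T\bigl(\tfrac12|H_t|^2+H_t\cdot v_t\bigr)dt .
\end{equation}
As $|v|\le L'$, the integrand is nonnegative when $|H_t|>R$. Hence $J(H)-J(0)\ge-\E^HY_H$.

It suffices to consider $H$ with $J(H)\le J(0)$. Then \eqref{eq:vszero} gives $\frac12\E^H\int_0^T|H_t|^2dt\le2L'^2T$. This energy bounds the relative entropy of the law of $X$ with respect to Wiener measure \cite{Lehec}. For every $\lambda>0$ the entropy inequality gives
\[
\E^HY_H\le\lambda^{-1}\bigl(2L'^2T+\log\E^0e^{\lambda Y_H}\bigr)\le2L'^2T/\lambda+e^{C\lambda}\,\E^0Y_H .
\]
Use \eqref{eq:orth} and then let $\lambda\to\infty$. We obtain $\inf_{\Hc_d}J\ge J(0)-o(1)$ in probability.

\emph{Step 5: an unrestricted policy does improve on zero.} Consider (i). The coordinates of $\nabla Q$ are multilinear and homogeneous of degree $m-1$, so
\[
\E^0[\nabla Q(Z)\mid\mathcal F_t]=(t/T)^{(m-1)/2}\,\nabla Q(X_t/\sqrt t).
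\]
By \eqref{eq:gradnorm} and \eqref{eq:mod}, $|v_t|^2\to L^2(t/T)^{m-1}$ in probability under Wiener measure. Since $v$ is bounded, \eqref{eq:girsanov} transfers this convergence to the policy $H=-v$. Now \eqref{eq:vszero} gives
\[
J(-v)-J(0)\to-\frac{L^2}{2}\int_0^T(t/T)^{m-1}dt=-\frac{L^2T}{2m}
\]
in probability. Together with Step 4 this proves (i).

For (ii), let $\lambda=\sqrt{T/m}$. The feedback $\nabla\log P_{T-t}e^{-\lambda g}$ has norm at most $\lambda L'=1$. It is a Doob transform, so its path law has density proportional to $e^{-\lambda g(X_T)}$, and its action cost is the relative entropy of this law. Since $|g|\le1$, expanding in $\lambda$ shows that its objective is
\[
J(0)-\lambda\Var_{\gamma_T}(g)+O(\lambda^2),
\]
with an absolute constant for $\lambda\le1$. By Steps 1 and 2, $\Var_{\gamma_T}(g)\to\Var(\sin\mathsf N)=(1-e^{-2})/2>1/3$. For large $m$, Step 4 completes the proof.
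\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}
\begin{proof}
We have $D^\star\le CdN^\star$. Take $k=\lceil L^2T/(2\eps)+C_1\eps^{-8/9}\rceil$ with $C_1$ large. For small $\eps$ the right side of \eqref{eq:upper} is at most $\eps$, so $N^\star\le C_kd^{k+3}$.

Conversely, let $m$ be the largest integer with $L^2T/(2m)>\eps$. The convergence in Theorem~\ref{thm:lower} is uniform over classes, because it holds along every sequence. The law of $g_d$ does not depend on the class, and gaps are nonnegative. Averaging over a random class therefore gives a fixed $g$ with expected gap above $\eps$. Thus $D^\star>d^{m-2}$ for large $d$.

The second statement follows in the same way from Theorem~\ref{thm:meas} and Theorem~\ref{thm:lower}(ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonoise}}
\begin{proof}
Partition $\R^d$ into cubes of diameter $1/5$ with centers $x_i$, and pick an independent uniform point in each. Let $g$ be the distance to these points, truncated at $1/25$. Moving to the point in the current cube shows that $\inf J\le1/50$.

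A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/d})^d$. Hence, for each $y$,
\[
\PP\bigl(g(y)<1/25\bigr)\le(\sqrt{2\pi e}/5)^d\to0 .
\]
For a fixed map with $|\varphi|\le1$, the integral $\Xi_\varphi=\int g(x+\varphi(x))\,d\gamma$ therefore has mean $1/25-o(1)$. Changing the point in cube $i$ changes $\Xi_\varphi$ by at most $c_i=\gamma(\{x:|x-x_i|\le2\})$. The volume bound gives $c_i\le(C/\sqrt d)^d$ and $\sum_ic_i\le C^d$. By the bounded differences inequality, a deviation of $1/400$ has probability at most $2\exp(-(\sqrt d/C)^d)$.

The net \eqref{eq:net} with $R=1$ and $D=2^d$ has logarithmic size at most $Cd2^d\log(2d)$. By a union bound, for large $d$ there is a realization of $g$ with $\Xi_{\chi_1(H)}\ge3/100$ for all $H\in\Hc$. Finally, $J(H)\ge\Xi_{\chi_1(H)}$, because an action of norm above one costs more than $\sup g$.
\end{proof}

\end{document}
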